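\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OVI}{\mathrm{OVI}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Mix}{\mathrm{Mix}}

\title{Overlapping VI: A Characterization of the Consistent Evaluation Measures for Biclustering Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta-evaluation conditions for biclustering have served to discard measures, but they have not determined which measure to use. In this work we give conditions that do. The central one asks that a grid biclustering which is no worse on the objects and no worse on the features be no worse after the micro-objects transformation. We prove that this condition, together with the perfect match condition, the triangle inequality, convex additivity and monotonicity under projection, forces a measure on soft clusterings to be a weighted sum of the two conditional entropies on partitions. No symmetry, continuity or formula is assumed. In particular, no bounded measure satisfies these conditions. In the presence of overlapping, there is a largest such measure for each choice of the two weights, and it is the only one that also satisfies a form of Meil\u{a}'s collinearity condition. It is computed by a convex program. With equal weights, it is a metric that extends the variation of information to overlapping clusterings.
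\end{abstract}

\section{Introduction}
\label{sec:intro}

A clustering algorithm groups similar objects. A biclustering algorithm also selects, for each group, the features on which its objects are similar. The groups it returns commonly overlap, both in their objects and in their features. In external validation, such a \emph{candidate} is compared with a \emph{gold standard}, whose clusters are called \emph{classes}, and the comparison is summarized in one score.

Different measures rank the same candidates differently, so the measures are in turn judged by \emph{meta-evaluation conditions}. Widely used lists are those of Amig\'o et al.~\cite{amigo} for clustering and of Patrikainen and Meil\u{a}~\cite{pm} for biclustering. The usual kind of result states that a particular measure passes or fails them. For partitions there is also a result of the opposite kind: Meil\u{a}~\cite{meila05} gave axioms which only the variation of information (VI) satisfies. We know of no such theorem for overlapping clusterings or biclusterings.

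Our starting point is the work of Rosales-M\'endez and Ram\'irez-Cruz~\cite{source}. They contrast two ways of evaluating a biclustering. One scores the objects and the features separately and merges the two scores. The other treats every object--feature pair as a \emph{micro-object} and scores the resulting clustering. Their first theorem shows that, when all biclusters have the same features, their micro-object score equals the object score. It is natural to ask for more: whenever a biclustering is the grid formed by an object clustering and a feature clustering, the two ways of evaluating it should agree, for \emph{some} monotone rule of merging the scores.

In this paper we show that this requirement largely determines the measure. We state five conditions, C.1 to C.5, none of which mentions entropy, and we prove that the measures satisfying them are exactly
$$\OVI_{a,b}=a\cdot\Split+b\cdot\Mix,\qquad a,b>0.$$
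Here $\Split$ is the information about an object that its cluster gives beyond its class, and $\Mix$ is the information that its class gives beyond its cluster. They play the roles of recall and precision errors, and their weights are the only choice left. The first four conditions already determine the merging rule, determine the measure on partitions up to these weights, and exclude every bounded measure. The characterization concerns clusterings that cover their universe, with fractional memberships allowed. We also show that its conditions cannot be reconciled with ignoring the unclustered background.

Section~\ref{sec:background} states the conditions, reviews earlier work and shows that three existing biclustering measures reverse rankings on grids. Section~\ref{sec:proposal} defines the measure, verifies the conditions and proves the converse. Section~\ref{sec:conclusions} concludes.

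\section{Background and previous work}
\label{sec:background}

A \emph{soft clustering} of a non-empty finite set $O$ is a finite family $\cG=(g_i)$ of functions $g_i:O\to\mathbb{Q}\cap[0,1]$ with $\sum_i g_i=1$. Repeating a cluster does not create a new clustering. Accordingly, two families represent the same clustering if they coincide, up to order, once null members are deleted and proportional members are added up. A partition is represented by its indicator functions. We write $\cT$ for the clustering with a single cluster.

An overlapping clustering $\{G_1,\ldots,G_t\}$ that covers $O$ is represented by $g_i=\mathbf{1}_{G_i}/m$, where $m(o)$ is the number of clusters containing $o$. This convention of equal shares is also used in~\cite{gates}. It loses nothing, because the clusters are the supports of the $g_i$. The micro-objects transformation~\cite{pm} turns a biclustering of objects $O$ and features $F$ into a clustering of $O\times F$, by replacing each bicluster $(G,G')$ with $G\times G'$. We will use four constructions.

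\begin{itemize}
\item The \emph{grid} of soft clusterings $\cG$ of $O$ and $\cG'$ of $F$ is the soft clustering $\cG\otimes\cG'=(g_i(o)g'_j(f))_{i,j}$ of $O\times F$. For overlapping clusterings, it is the micro-object form of the biclustering made of all pairs $(G_i,G'_j)$.
\item The \emph{disjoint union} $\cG\oplus\cG'$ of soft clusterings of disjoint sets consists of the members of both, extended by zero.
\item The \emph{projection} of a soft clustering $\cG$ of $O\times F$ is the soft clustering $\mathrm{pr}\,\cG=\big(|F|^{-1}\sum_f g_i(o,f)\big)_i$ of $O$.
\item $\cR$ \emph{refines} $\cG$ if some family representing $\cR$ becomes one representing $\cG$ when its members are added up in groups.
\end{itemize}

An \emph{evaluation measure} assigns a number $d(\cG,\cC)\in[0,\infty)$ to every candidate $\cG$ and gold standard $\cC$ which are soft clusterings of the same set. It does not depend on the names of the elements. Lower scores are better, and $d$ need not be symmetric. We study the following conditions.

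\begin{enumerate}[{C}.1-]
\item \textit{Distance}: $d(\cG,\cC)=0$ if and only if $\cG=\cC$, and $d(\cG,\cC')\le d(\cG,\cC)+d(\cC,\cC')$.

\item \textit{Object--feature consistency}: For any four pairs, on any sets, if $d(\cG_1,\cC_1)\le d(\cG_2,\cC_2)$ and $d(\cG'_1,\cC'_1)\le d(\cG'_2,\cC'_2)$, then
$$d(\cG_1\otimes\cG'_1,\cC_1\otimes\cC'_1)\le d(\cG_2\otimes\cG'_2,\cC_2\otimes\cC'_2).$$

\item \textit{Convex additivity}~\cite{meila05}: For pairs on disjoint sets $O$ and $O'$,
$$d(\cG\oplus\cG',\cC\oplus\cC')=\frac{|O|\,d(\cG,\cC)+|O'|\,d(\cG',\cC')}{|O|+|O'|}.$$

\item \textit{Projection}: For a pair on $O\times F$, $d(\mathrm{pr}\,\cG,\mathrm{pr}\,\cC)\le d(\cG,\cC)$.

\item \textit{Collinearity}: $d(\cG,\cC)=\inf_{\cR}\{d(\cG,\cR)+d(\cR,\cC)\}$, where $\cR$ ranges over the common refinements of $\cG$ and $\cC$.
\end{enumerate}

The first half of C.1 is the perfect match condition of~\cite{source}, and the second bounds the effect of errors in the gold standard. Condition C.3 strengthens copy invariance~\cite{pm}. Condition C.4 says that overlooking the features can hide errors but cannot create them. Condition C.5 says that the score is the cost of first splitting clusters and then merging the pieces into classes. It adapts an axiom of~\cite{meila05}, with an infimum because soft clusterings need not have a coarsest common refinement.

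We will also refer to two older conditions, numbered as in~\cite{source}. \emph{Rag bag} (A.3) asks that a stray object do strictly less harm in a cluster of $n$ objects from $n$ different classes than in a cluster of $n$ objects from one class. \emph{Background independence} (B.2) asks that elements left out of both clusterings not affect the score.

The closest earlier result is that of Meil\u{a}~\cite{meila05}. She characterizes VI on partitions by symmetry, two additivity axioms along the lattice of partitions, convex additivity, and the requirement that $k$ equal clusters be at distance $\log k$ from $\cT$. She also shows that the lattice axioms and convex additivity conflict with boundedness. We will obtain VI and unboundedness from C.1 to C.4, which contain neither the lattice axioms nor the logarithm.

Several measures have been designed for overlapping clusterings, among them overlapping NMI~\cite{lfk} and element-centric similarity~\cite{gates}. DeWolfe, Pra\l{}at and Th\'eberge~\cite{dewolfe} point out that neither these two, nor the Omega index, nor their own recent score is the complement of a metric. The direct extension of VI to soft clusterings~\cite{meila07} puts a clustering at positive distance from itself, and the extension in~\cite{murphy} violates the triangle inequality.

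Condition C.2 fails for the clustering error CE~\cite{pm}, for E4SC~\cite{gunnemann} and for MOCICE-BCubed F$_1$~\cite{source}, even with a fixed gold standard and no overlapping. Let $O=\{1,\ldots,6\}$ have the classes $\{1,2\},\{3,4\},\{5,6\}$, and let three features form a single class. The first candidate puts the objects in singletons, and the second puts them in one cluster. Both put the features in singletons. As Table~\ref{tab:reversal} shows, each of the three measures prefers the first candidate on the objects, is indifferent on the features, and prefers the second candidate on the grid.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
&Objects&Features&Grid\\
\hline
$1-{}$CE&1/2~~1/3&1/3~~1/3&\textbf{1/6~~1/3}\\
\hline
E4SC&2/3~~1/2&1/2~~1/2&\textbf{2/7~~1/3}\\
\hline
MOCICE-BCubed F$_1$&1/3~~1/6&1/6~~1/6&\textbf{1/21~~1/15}\\
\hline
\end{tabular}
\caption{Similarity scores of the first and second candidates. Higher is better.}
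\label{tab:reversal}
\end{table}

\section{Our proposal}
\label{sec:proposal}

Random variables take finitely many values, and are called \emph{rational} if their joint probabilities are rational. We write $H$ for entropy and $I$ for mutual information, with natural logarithms, and $\|p-q\|$ for total variation distance. A superscript $n$, as in $A^n$, denotes $n$ independent repetitions.

Let $X$ be a uniformly random element of $O$. A \emph{label} for $\cG$ is a random variable $A$ such that the functions $o\mapsto P(A=i\mid X=o)$ represent $\cG$. A \emph{coupling} of $\cG$ and $\cC$ is a joint law of $(X,A,B)$ in which $A$ is a label for $\cG$ and $B$ is a label for $\cC$. Fixing families that represent $\cG$ and $\cC$, and minimizing over their couplings, we define
$$\Split(\cG,\cC)=\min I(X;A\mid B),\qquad \Mix(\cG,\cC)=\min I(X;B\mid A).$$
Thus $\Mix(\cG,\cC)=\Split(\cC,\cG)$. For $a,b>0$, the \emph{overlapping variation of information} is
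\begin{equation}
\OVI_{a,b}(\cG,\cC)=a\,\Split(\cG,\cC)+b\,\Mix(\cG,\cC).
\end{equation}

Put $\iota(\cG)=I(X;A)$. By the chain rule,
\begin{equation}
\label{eq:chain}
I(X;A\mid B)=I(X;A,B)-\iota(\cC),\qquad I(X;B\mid A)=I(X;A,B)-\iota(\cG).
\end{equation}
So both minima are attained by a coupling that minimizes $I(X;A,B)$, which we call \emph{optimal}. This is a convex function on a polytope, with one variable for each triple formed by an element, a cluster containing it and a class containing it. The polytope has rational vertices, so rational couplings are dense in it. If $\cC$ is a partition, the coupling is unique, and $\Split=H(A\mid B)-H(A\mid X)$ and $\Mix=H(B\mid A)$. If both are partitions, $\OVI_{1,1}$ is VI.

The functional $\Split$ is known in information theory as the \emph{unique information} of Bertschinger et al.~\cite{broja}, and~\cite{banerjee} gives an algorithm for it. Its zero set and its additivity are described in~\cite{broja}. Its triangle inequality and its monotonicity under processing of $X$ can be found in~\cite{rauh}. Theorems~\ref{th:C1} to~\ref{th:C345} mostly translate these facts, and we include their short proofs. Our main contribution is the converse, which starts at Lemma~\ref{lem:law}.

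The \emph{profile} $\pi_i$ of cluster $i$ is the law of $X$ given $A=i$. The profile $\pi'_j$ of class $j$ is defined likewise.

\begin{theorem}
\label{th:C1}
$\OVI_{a,b}$ does not depend on the representing families and satisfies condition C.1 (Distance). Moreover, under an optimal coupling,
\begin{equation}
\label{eq:stable}
\mathbb{E}\,\|\pi_A-\pi'_B\|\le\sqrt{\Split(\cG,\cC)/2}+\sqrt{\Mix(\cG,\cC)/2}.
\end{equation}
\end{theorem}

\begin{proof}
Take optimal couplings $(X,A,B)$ of $\cG,\cC$ and $(X,B,B')$ of $\cC,\cC'$. Join them so that $A$ and $B'$ are independent given $(X,B)$. Then
\begin{align*}
I(X;A\mid B')&\le I(X;B\mid B')+I(X;A\mid B,B'),\\
I(X;A\mid B,B')&\le I(X,B';A\mid B)=I(X;A\mid B).
\end{align*}
This gives the triangle inequality for $\Split$, and hence for $\Mix$.

The quantities $I(X;B\mid A)$ and $I(X;A\mid B)$ are the expected Kullback--Leibler divergences of the law of $X$ given $(A,B)$ from $\pi_A$ and from $\pi'_B$, respectively. The inequalities of Pinsker and Jensen now give~\eqref{eq:stable}.

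Since $g_i=|O|\,P(A=i)\,\pi_i$, two families represent the same clustering exactly when $\pi_A$ and $\pi'_B$ have the same law. By~\eqref{eq:stable}, this holds if the score is zero. Conversely, if it holds, draw $(A,B)$ with $\pi_A=\pi'_B$, and draw $X$ from this common profile. This coupling has score zero. The triangle inequality then shows that $\Split$ and $\Mix$ do not depend on the representing families.
\end{proof}

Inequality~\eqref{eq:stable} is a quantitative form of the perfect match condition. A small score implies that, by weight, most clusters are close in profile to a class and most classes to a cluster, however much they overlap.

\begin{theorem}
\label{th:C2}
$\OVI_{a,b}$ satisfies condition C.2 (Object--feature consistency). In fact, the score of a grid is the sum of its object score and its feature score.
\end{theorem}

\begin{proof}
Take any coupling $((X,X'),(A,A'),(B,B'))$ of $\cG\otimes\cG'$ and $\cC\otimes\cC'$, and let $Z=(A,A',B,B')$. Then $(X,A,B)$ and $(X',A',B')$ are couplings of the factors. As $X$ and $X'$ are independent,
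$$I(X,X';Z)\ge I(X;Z)+I(X';Z)\ge I(X;A,B)+I(X';A',B'),$$
with equality for a product of two couplings. Also $\iota(\cG\otimes\cG')=\iota(\cG)+\iota(\cG')$, and likewise for the gold standard. The claim follows from~\eqref{eq:chain}.
\end{proof}

\begin{theorem}
\label{th:C345}
$\OVI_{a,b}$ satisfies conditions C.3 (Convex additivity), C.4 (Projection) and C.5 (Collinearity).
\end{theorem}

\begin{proof}
In a coupling of two disjoint unions, the part $S$ that contains $X$ is a function of each of $X$, $A$ and $B$. The couplings on the two parts can be chosen separately, and $I(X;A\mid B)=I(X;A\mid B,S)$. This proves C.3.

If $((X,X'),A,B)$ is a coupling on $O\times F$, then $(X,A,B)$ is a coupling of the projections, and $I(X;A\mid B)\le I(X,X';A\mid B)$. This proves C.4.

If $\cR$ refines $\cG$, some label for $\cG$ is a function of a label for $\cR$. Hence $\Split(\cG,\cR)=0$ and, by~\eqref{eq:chain},
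\begin{equation}
\label{eq:nested}
\OVI_{a,b}(\cR,\cG)=a\,(\iota(\cR)-\iota(\cG)),\qquad \OVI_{a,b}(\cG,\cR)=b\,(\iota(\cR)-\iota(\cG)).
\end{equation}
In a rational coupling of $\cG$ and $\cC$, the pair $(A,B)$ is a label for a common refinement $\cR$. For this $\cR$, the sum in C.5 equals $b\,I(X;B\mid A)+a\,I(X;A\mid B)$. By density, the infimum in C.5 is at most $\OVI_{a,b}(\cG,\cC)$. The triangle inequality gives the opposite bound.
\end{proof}

We now turn to the converse. \emph{From here through Theorem~\ref{th:main}, $d$ is an arbitrary evaluation measure satisfying C.1 to C.4.} We first find the rule that merges object and feature scores, then the values of $d$ on partitions, and finally its values in general. As in axiomatic work on divergences and conditional entropies~\cite{mu,rubboli}, we argue through high powers of one instance. Those works assume additivity, whereas here it has to be derived.

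\begin{lemma}
\label{lem:law}
There is a constant $\kappa\ge0$ such that $\kappa d\le1$ everywhere and, with $x=d(\cG,\cC)$ and $y=d(\cG',\cC')$,
$$d(\cG\otimes\cG',\cC\otimes\cC')=x+y-\kappa xy.$$
In particular, replacing every element by $k$ copies does not change the score.
\end{lemma}

\begin{proof}
By C.2, the score of the grid is $\Psi(x,y)$ for a function $\Psi$, defined on pairs of values of $d$, which is non-decreasing in each argument. Exchanging objects and features shows that $\Psi$ is symmetric. Taking a single feature shows that $\Psi(x,0)=x$. Taking $\cG'=\cC'=\cT$ on $k$ features then proves the claim about copies.

Consider a pair with score $x$ and a rational $t\in(0,1)$. Copy its elements, and adjoin a disjoint set on which both clusterings are $\cT$, so that the copies form a fraction $t$ of the whole. By C.3, the new pair has score $tx$. Since $\otimes$ distributes over $\oplus$, C.3 also gives $\Psi(tx,y)=t\Psi(x,y)+(1-t)y$.

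Fix $y$ and put $\varphi(x)=\Psi(x,y)-y$. This function is non-negative and non-decreasing, and $\varphi(tx)=t\varphi(x)$. Let $x,x'$ be positive values of $d$. For rationals $t,t'\in(0,1)$ with $tx\le t'x'$ we obtain $t\varphi(x)\le t'\varphi(x')$. Letting $t/t'$ tend to $x'/x$ from below gives $\varphi(x)/x\le\varphi(x')/x'$, so this ratio is constant. Thus $\Psi(x,y)=y+\gamma(y)x$ with $\gamma(y)\ge0$.

By the symmetry of $\Psi$, the number $\kappa=(1-\gamma(y))/y$ is the same for all positive values $y$. This proves the formula and the bound $\kappa y\le1$. Finally, the triangle inequality through $\cC\otimes\cG'$ gives $\Psi(x,y)\le x+y$, so $\kappa\ge0$.
\end{proof}

For a rational pair $(A,B)$, let $\delta(A,B)$ be the score of two partitions whose normalized contingency table is the law of $(A,B)$. This is well defined, because two such pairs of partitions become isomorphic after their elements are copied. Every rational triple can be realized on one finite set, so $\delta$ satisfies the triangle inequality. If $S$ is a function of $A$ and also a function of $B$, then C.3 gives
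\begin{equation}
\label{eq:cond}
\delta(A,B)=\sum_s P(S=s)\,\delta(A,B\mid S=s),
\end{equation}
where each term on the right is computed from the conditional law.

\begin{lemma}
\label{lem:hard}
If $(X,A,B)$ is a rational coupling of $\cG$ and $\cC$, for any representing families, then $d(\cG,\cC)\le\delta(A,B)$.
\end{lemma}

\begin{proof}
Let $|F|$ be a common denominator of the numbers $P(A=i,B=j\mid X=o)$. For every $o$, assign the pair $(i,j)$ to exactly $|F|\,P(A=i,B=j\mid X=o)$ of the micro-objects $(o,f)$. The two coordinates define two partitions of $O\times F$. Their score is $\delta(A,B)$, and their projections are $\cG$ and $\cC$. Now apply C.4.
\end{proof}

If only partitions were allowed, $\kappa$ could be positive. For instance, the fraction of objects whose cluster differs from their class satisfies C.1 to C.3 on partitions, with $\kappa=1$. Overlapping excludes this possibility.

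\begin{theorem}
\label{th:additive}
The score of a grid under $d$ is the sum of its object score and its feature score. Consequently, $d$ is unbounded.
\end{theorem}

\begin{proof}
Let $(\cP_z)$ be a finite family of partitions of one set. For a rational distribution $p$, let $\cP[p]$ be the soft clustering formed by the functions $p(z)\mathbf{1}_G$ with $G\in\cP_z$. Let $(Z,Z')$ be rational, independent of $X$, with marginals $p$ and $p'$. The pair $(Z,Z')$ together with the block of $\cP_Z$ containing $X$ is a label for $\cP[p]$. Using the block of $\cP_{Z'}$ instead gives a label for $\cP[p']$. By Lemma~\ref{lem:hard} and~\eqref{eq:cond} with $S=(Z,Z')$,
\begin{equation}
\label{eq:overlay}
d(\cP[p],\cP[p'])\le\mathbb{E}\,d(\cP_Z,\cP_{Z'}).
\end{equation}

On a set of two objects, let $\cP_0=\cT$, let $\cP_1$ be the partition into singletons, and let $w=d(\cP_0,\cP_1)>0$. For rational $s\in[0,1]$, put $p_s=(1-s,s)$ and $\cE_s=\cP[p_s]$. For $s\le t$, choosing $Z\le Z'$ in~\eqref{eq:overlay} gives $d(\cE_s,\cE_t)\le(t-s)w$. This is an equality, because
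$$w\le d(\cE_0,\cE_s)+d(\cE_s,\cE_t)+d(\cE_t,\cE_1)\le sw+(t-s)w+(1-t)w=w.$$

Suppose that $\kappa>0$. For an integer $k\ge2$, take $s=1/2$, $t=1/2+k^{-2}$ and $n=k^3$. By Lemma~\ref{lem:law}, $1-\kappa d$ is multiplicative on grids, so
$$\kappa\,d(\cE_s^{\otimes n},\cE_t^{\otimes n})=1-(1-\kappa wk^{-2})^{k^3}\longrightarrow1\qquad(k\to\infty).$$
On the other hand, $\cE_s^{\otimes n}=\cP[p_s^{\otimes n}]$ for the family of partitions $\cP_{z_1}\otimes\cdots\otimes\cP_{z_n}$, and likewise for $t$. Apply~\eqref{eq:overlay} with a maximal coupling, and use $\kappa d\le1$. The Kullback--Leibler divergence of $p_t$ from $p_s$ is at most their $\chi^2$-divergence, which is $4k^{-4}$. Pinsker's inequality therefore yields
$$\kappa\,d(\cE_s^{\otimes n},\cE_t^{\otimes n})\le\|p_s^{\otimes n}-p_t^{\otimes n}\|\le\sqrt{2/k}\longrightarrow0.$$
This contradiction shows that $\kappa=0$. Finally, $d(\cP_0^{\otimes n},\cP_1^{\otimes n})=nw$ is unbounded.
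\end{proof}

In terms of $\delta$, the theorem says that $\delta((A,A'),(B,B'))=\delta(A,B)+\delta(A',B')$ whenever $(A,B)$ is independent of $(A',B')$. Let $*$ denote a constant random variable.

\begin{lemma}
\label{lem:entropy}
There are constants $a,b>0$ such that $\delta(A,*)=aH(A)$ and $\delta(*,A)=bH(A)$ for every rational $A$.
\end{lemma}

\begin{proof}
Put $h(A)=\delta(A,*)$ and $h'(A)=\delta(*,A)$. Exchanging the arguments of $d$ preserves C.1 to C.4, so what we prove for $h$ also holds for $h'$. Let $h(A\mid S)$ be the average of $h$ over the conditional laws of $A$ given $S$. If $S$ is a function of $A$, then $\delta(A,S)=h(A\mid S)$ by~\eqref{eq:cond}, and the triangle inequality gives
\begin{equation}
\label{eq:near}
-h'(S)\le h(A)-h(A\mid S)\le h(S).
\end{equation}

\emph{Step 1: a logarithmic bound.} Let $u(t)$ be the value of $h$ on a Bernoulli variable with rational mean $t$. Thus $u(t)=u(1-t)$ and $u(0)=0$. Let $0<t\le1/2$. Take $G\subset O$ with $|G|=t|O|$, and let $\cP=\{G,O\setminus G\}$ and $A=\mathbf{1}_G(X)$. Let $B$ be a Bernoulli variable which equals $1$ always if $X\in G$, and with probability $(1/2-t)/(1-t)$ for each other value of $X$. Then $B$ has mean $1/2$ and is a label for some soft clustering $\cB$. The pair $(A,B)$ is a label for $\cP$, because it divides $O\setminus G$ into proportional members. By Lemma~\ref{lem:hard} and~\eqref{eq:cond},
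$$u(t)\le d(\cP,\cB)+d(\cB,\cT)\le\delta((A,B),B)+h(B)=\tfrac12u(2t)+u(\tfrac12).$$
So the maximum $M$ of $u$ on $\{0,1/N,\ldots,1\}$ satisfies $M\le M/2+u(1/2)$. As $N$ is arbitrary, $u\le2u(1/2)$.

If $A$ takes $k$ values, divide them into two nearly equal groups and apply the upper bound in~\eqref{eq:near}. Induction gives $h(A)\le2u(1/2)\lceil\log_2k\rceil$, and a similar bound holds for $h'$. Hence there is a constant $L$ such that, whenever $S$ is a function of $A$ with at most $k$ values,
\begin{equation}
\label{eq:log}
h(S)\le L\log k\qquad\text{and}\qquad|h(A)-h(A\mid S)|\le L\log k.
\end{equation}

\emph{Step 2: uniform variables.} Let $v(N)$ be the value of $h$ on a variable $A$ that is uniform on $N$ points. By Theorem~\ref{th:additive}, $v(NN')=v(N)+v(N')$. Put $a=v(2)/\log2$, which is positive by C.1. For large $N$, choose $j$ with $N/(2\log N)<2^j\le N/\log N$. Divide the $N$ points into at most $2\log N$ groups of size $2^j$ and a remainder of size $r<2^j$, and let $S$ be the group of $A$. Then
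$$h(A\mid S)=(1-r/N)\,j\,v(2)+(r/N)\,v(r)=j\,v(2)+O(1),$$
where the term with $v(r)$ is absent if $r=0$. Indeed, $r/N\le1/\log N$, and both $j$ and $v(r)$ are $O(\log N)$. By~\eqref{eq:log}, $v(N)=a\log N+O(\log\log N)$. Taking $N=m^n$, dividing by $n$ and letting $n\to\infty$ gives $v(m)=a\log m$.

\emph{Step 3: arbitrary variables.} Let $A$ take $k$ values, and let $S$ be the empirical distribution of $A^n$. It takes at most $(n+1)^k$ values, and $A^n$ is uniform given $S$. By Theorem~\ref{th:additive}, \eqref{eq:log} and Step~2,
$$n\,h(A)=h(A^n)=aH(A^n\mid S)+O(\log n)=anH(A)+O(\log n).$$
Dividing by $n$ completes the proof.
\end{proof}

From now on, $a$ and $b$ are the constants of Lemma~\ref{lem:entropy}. We need a standard form of privacy amplification~\cite{bennett}, which we prove in order to keep the probabilities rational.

\begin{lemma}
\label{lem:hash}
Let $(Y,Z)$ be rational and let $\varepsilon>0$. For every large $n$, there is a random variable $K$, jointly rational with $(Y^n,Z^n)$ and independent of $Z^n$, such that
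$$H(K)\ge n\,(H(Y\mid Z)-\varepsilon)\qquad\text{and}\qquad H(K\mid Y^n)\le n\varepsilon.$$
\end{lemma}

\begin{proof}
Let $r=H(Y\mid Z)$. If $r\le\varepsilon$, take $K$ constant. Otherwise, put $M=\lceil e^{n(r-\varepsilon)}\rceil$ and $\theta=e^{-n(r-\varepsilon/2)}$. Call a value $(y,z)$ of $(Y^n,Z^n)$ \emph{light} if $P(y\mid z)\le\theta$. By the law of large numbers, the probability $\eta_n$ of not being light tends to $0$.

Choose a uniformly random function $\psi$ from the values of $Y^n$ to $\{1,\ldots,M\}$. For fixed $z$ and $k$, sum $P(y\mid z)$ over the light $(y,z)$ with $\psi(y)=k$. This sum has variance at most $\theta/M$, and its mean does not depend on $k$. So, for some $\psi$, the law of $(\psi(Y^n),Z^n)$ is within total variation $\eta_n+\sqrt{M\theta}=o(1)$ of the product of the uniform law and the law of $Z^n$.

Given $Z^n$, couple $\psi(Y^n)$ maximally with a uniform variable $K$ on $\{1,\ldots,M\}$. This uses only rational probabilities. Then $K$ is independent of $Z^n$, $H(K)=\log M$ and $P(K\ne\psi(Y^n))=o(1)$. Fano's inequality gives $H(K\mid Y^n)=o(n)$.
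\end{proof}

\begin{theorem}
\label{th:partitions}
For every rational pair $(A,B)$,
$$\delta(A,B)=aH(A\mid B)+bH(B\mid A).$$
In particular, if $d$ is symmetric, it is a positive multiple of VI on partitions.
\end{theorem}

\begin{proof}
By the triangle inequality, \eqref{eq:cond} and Lemma~\ref{lem:entropy},
\begin{equation}
\label{eq:upper}
\delta(A,B)\le\delta(A,(A,B))+\delta((A,B),B)=bH(B\mid A)+aH(A\mid B).
\end{equation}
For the lower bound, take $K$ from Lemma~\ref{lem:hash} with $Y=A$ and $Z=B$. As $K$ and $B^n$ are independent, Theorem~\ref{th:additive} gives
$$\delta(K,B^n)=\delta(K,*)+\delta(*,B^n)=aH(K)+bnH(B).$$
Since $H(A^n\mid K)=nH(A)-H(K)+H(K\mid A^n)$, inequality~\eqref{eq:upper} gives
$$\delta(K,A^n)\le bnH(A)-bH(K)+(a+b)n\varepsilon.$$
Now $n\,\delta(A,B)=\delta(A^n,B^n)\ge\delta(K,B^n)-\delta(K,A^n)$. Using the lower bound on $H(K)$, we obtain
\begin{align*}
\delta(A,B)&\ge(a+b)H(A\mid B)+b\,(H(B)-H(A))-2(a+b)\varepsilon\\
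&=aH(A\mid B)+bH(B\mid A)-2(a+b)\varepsilon.
\end{align*}
Let $\varepsilon\to0$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $d$ satisfy conditions C.1 to C.4. Then there are $a,b>0$ such that $d\le\OVI_{a,b}$ on all pairs of soft clusterings. Equality holds when both are partitions, and when one refines the other. Equality holds on all pairs if and only if $d$ satisfies C.5.
\end{theorem}

\begin{proof}
Let $(X,A,B)$ be a rational coupling of $\cG$ and $\cC$, let $\varepsilon>0$, and let $n$ be large. Apply Lemma~\ref{lem:hash} twice with $Y=(A,B)$: with $Z=(X,A)$ to obtain $K$, and with $Z=(X,B)$ to obtain $K'$. Take $K$ and $K'$ independent given $(X^n,A^n,B^n)$, and put
$$\hat A=(A^n,K),\qquad\hat B=(B^n,K').$$
Since $K$ is independent of $(X^n,A^n)$, it only divides each member of $\cG^{\otimes n}$ into proportional members. So $\hat A$ is a label for $\cG^{\otimes n}$, and likewise $\hat B$ is a label for $\cC^{\otimes n}$. Moreover,
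\begin{align*}
H(\hat A,\hat B)&\le n\,(H(A,B)+2\varepsilon),\\
H(\hat B)=nH(B)+H(K')&\ge n\,(H(B)+H(A\mid X,B)-\varepsilon).
\end{align*}
Subtracting gives $H(\hat A\mid\hat B)\le n\,(I(X;A\mid B)+3\varepsilon)$. Symmetrically, $H(\hat B\mid\hat A)\le n\,(I(X;B\mid A)+3\varepsilon)$. By Theorem~\ref{th:additive}, Lemma~\ref{lem:hard} and Theorem~\ref{th:partitions},
\begin{align*}
d(\cG,\cC)=\tfrac1n\,d(\cG^{\otimes n},\cC^{\otimes n})&\le\tfrac1n\,\delta(\hat A,\hat B)\\
&\le a\,I(X;A\mid B)+b\,I(X;B\mid A)+3(a+b)\varepsilon.
\end{align*}
Let $\varepsilon\to0$ and let the coupling approach an optimal one. This proves $d\le\OVI_{a,b}$. Equality on partitions is Theorem~\ref{th:partitions}.

Suppose that $\cR$ refines $\cG$. The partition $\cS$ into singletons refines every soft clustering, because $(X,A)$ is a label for $\cS$ whenever $A$ is a label. We have
$$a\log|O|=d(\cS,\cT)\le d(\cS,\cR)+d(\cR,\cG)+d(\cG,\cT).$$
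Each term on the right is at most the corresponding value of $\OVI_{a,b}$. By~\eqref{eq:nested}, those three values add up to $a\log|O|$. Hence $d(\cR,\cG)=\OVI_{a,b}(\cR,\cG)$. The same chain in the opposite direction gives $d(\cG,\cR)=\OVI_{a,b}(\cG,\cR)$.

It follows that the infimum in C.5 is the same for $d$ as for $\OVI_{a,b}$. By Theorem~\ref{th:C345}, it equals $\OVI_{a,b}(\cG,\cC)$. Thus $d$ satisfies C.5 exactly when $d=\OVI_{a,b}$.
\end{proof}

The last assertion of the theorem is not vacuous.

\begin{theorem}
\label{th:independent}
Some evaluation measure satisfies conditions C.1 to C.4 but not C.5.
\end{theorem}

\begin{proof}
Let $\sigma(\cG,\cC)=\sup_U\{I(U;A)-I(U;B)\}$, where $U$, $A$ and $B$ are independent given $X$. This number lies in $[0,\log|O|]$. It does not depend on the representing families, since $I(U;A)=I(U;\pi_A)$. It vanishes when $\cG=\cC$, and it satisfies the triangle inequality because it is a supremum of differences.

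It satisfies C.4, because a variable $U$ generated from the object is also generated from the micro-object. For a disjoint union with part indicator $S$, the difference in the supremum equals $I(U;A\mid S)-I(U;B\mid S)$, and $U$ can be chosen separately on each part. This gives C.3.

Next, $\sigma$ is additive on grids. Independent choices of $U$ on the two factors give the lower bound. For the upper bound, use the triangle inequality through $\cC\otimes\cG'$. If $A'$ labels $\cG'$, then $A'$ is independent of $A$ and of $B$, so
$$I(U;A,A')-I(U;B,A')=I(U,A';A)-I(U,A';B)\le\sigma(\cG,\cC).$$
Hence $\sigma(\cG\otimes\cG',\cC\otimes\cG')\le\sigma(\cG,\cC)$, and the other factor is treated alike.

Therefore $d=\OVI_{1,1}+\sigma$ satisfies C.1 to C.4. For a partition $\cP$ we have $\sigma(\cP,\cT)=\iota(\cP)$ and $\sigma(\cT,\cP)=0$, so the weights of $d$ are $a=2$ and $b=1$. By Theorem~\ref{th:main}, C.5 would imply $\sigma=\Split$.

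On $O=\{1,2\}$, let $\cG$ have the members $(4/5,1/5)$ and $(1/5,4/5)$, and let $\cC=\{\{1\},\{2\},\{1,2\}\}$. This is the classical comparison of a binary symmetric channel with an erasure channel. A binary symmetric channel with error probability $q$ satisfies $I(U;A)\le(1-2q)^2I(U;X)$~\cite{ahlswede}. Thus $I(U;A)\le\frac9{25}I(U;X)\le\frac12I(U;X)=I(U;B)$, and $\sigma(\cG,\cC)=0$. If $\Split(\cG,\cC)$ were zero, $A$ could be generated from $B$ alone. But $A$ guesses $X$ with error probability $1/5$, and any guess based on $B$ has error probability at least $1/4$. So $\sigma\ne\Split$.
\end{proof}

The characterization also shows that two of the older conditions cannot be added to ours.

\begin{theorem}
\label{th:limits}
Let $d$ satisfy conditions C.1 to C.4. Then $d$ fails A.3 (Rag bag). Moreover, no extension of $d$ to clusterings with unclustered elements satisfies the perfect match condition, C.2 and B.2 (Background independence), the last being applied to objects and micro-objects alike.
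\end{theorem}

\begin{proof}
Take a class of $n$ objects and $n+1$ singleton classes. One candidate has the large class as a cluster and the other $n+1$ objects as another. A second candidate moves one of those objects into the first cluster. Both have $H(A\mid B)=0$ and $(2n+1)H(B\mid A)=(n+1)\log(n+1)$. By Theorem~\ref{th:partitions} they tie, contrary to A.3.

Suppose that an extension exists, and let $x>0$ be the score of $\{\{1\}\}$ against $\{\{2\}\}$ on $\{1,2\}$. The grid of this pair with itself again consists of two different singletons, so its score is $x$ by B.2. The values of $d$ are unbounded and closed under multiplication by rationals in $(0,1)$, as seen in Lemma~\ref{lem:law}. So some pair of soft clusterings has a score $y\in(x/2,x]$. Its grid with itself has score $2y>x$, contrary to C.2.
\end{proof}

If dependence on the background is accepted, the measure applies to every biclustering. Gather the uncovered micro-objects in one additional cluster, compute $\OVI_{1,1}$, and add the Jaccard distance between the two covered sets, which is the RNIA of~\cite{pm}. Both terms are symmetric and satisfy the triangle inequality, and they vanish together only for identical biclusterings. The sum is therefore a metric on all biclusterings with non-empty biclusters. We make no uniqueness claim for this extension.

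Altogether, Theorems~\ref{th:C1} to~\ref{th:C345} and Theorem~\ref{th:main} show that an evaluation measure satisfies C.1 to C.5 if and only if it is $\OVI_{a,b}$ for some $a,b>0$.

\section{Conclusions}
\label{sec:conclusions}

We have determined all evaluation measures that satisfy five conditions, the central one being that micro-object evaluation agrees with the separate evaluation of objects and features. The only freedom is in the weights given to splitting classes and to mixing them. With equal weights, the result is a metric on overlapping clusterings which extends VI and is unique up to scale. Without collinearity, the measure is still forced on partitions and on nested pairs, and $\OVI_{a,b}$ is the largest possibility elsewhere. The theorems also make a trade-off precise: a score in $[0,1]$, or one that satisfies the rag bag condition, must give up one of C.1 to C.4.

Two questions remain open. One is to describe all measures that satisfy C.1 to C.4, and to decide whether there is a smallest one for given weights. The other is to find conditions that single out a treatment of the unclustered background.

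\begin{thebibliography}{99}

\bibitem{ahlswede} R.~Ahlswede, P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability} 4 (1976), 925--939.

\bibitem{amigo} E.~Amig\'o, J.~Gonzalo, J.~Artiles, F.~Verdejo. A comparison of extrinsic clustering evaluation metrics based on formal constraints. \emph{Information Retrieval} 12 (2009), 461--486.

\bibitem{banerjee} P.~K.~Banerjee, J.~Rauh, G.~Mont\'ufar. Computing the unique information. \emph{Proc. IEEE ISIT} (2018), 141--145.

\bibitem{bennett} C.~H.~Bennett, G.~Brassard, C.~Cr\'epeau, U.~M.~Maurer. Generalized privacy amplification. \emph{IEEE Transactions on Information Theory} 41 (1995), 1915--1923.

\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, N.~Ay. Quantifying unique information. \emph{Entropy} 16 (2014), 2161--2183.

\bibitem{dewolfe} R.~DeWolfe, P.~Pra\l{}at, F.~Th\'eberge. A pragmatic method for comparing clusterings with overlaps and outliers. arXiv:2602.14855 (2026).

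\bibitem{gates} A.~J.~Gates, I.~B.~Wood, W.~P.~Hetrick, Y.-Y.~Ahn. Element-centric clustering comparison unifies overlaps and hierarchy. \emph{Scientific Reports} 9 (2019), 8574.

\bibitem{gunnemann} S.~G\"unnemann, I.~F\"arber, E.~M\"uller, I.~Assent, T.~Seidl. External evaluation measures for subspace clustering. \emph{Proc. CIKM} (2011), 1363--1372.

\bibitem{lfk} A.~Lancichinetti, S.~Fortunato, J.~Kert\'esz. Detecting the overlapping and hierarchical community structure in complex networks. \emph{New Journal of Physics} 11 (2009), 033015.

\bibitem{meila05} M.~Meil\u{a}. Comparing clusterings: an axiomatic view. \emph{Proc. ICML} (2005), 577--584.

\bibitem{meila07} M.~Meil\u{a}. Comparing clusterings: an information based distance. \emph{Journal of Multivariate Analysis} 98 (2007), 873--895.

\bibitem{mu} X.~Mu, L.~Pomatto, P.~Strack, O.~Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89 (2021), 475--506.

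\bibitem{murphy} K.~A.~Murphy, S.~Dillavou, D.~S.~Bassett. Comparing the information content of probabilistic representation spaces. arXiv:2405.21042 (2024).

\bibitem{pm} A.~Patrikainen, M.~Meil\u{a}. Comparing subspace clusterings. \emph{IEEE Transactions on Knowledge and Data Engineering} 18 (2006), 902--916.

\bibitem{rauh} J.~Rauh, P.~K.~Banerjee, E.~Olbrich, J.~Jost. Unique information and secret key decompositions. arXiv:1901.08007 (2019).

\bibitem{source} H.~Rosales-M\'endez, Y.~Ram\'irez-Cruz. MOCICE-BCubed F$_1$: a new evaluation measure for biclustering algorithms. arXiv:1512.00228 (2015).

\bibitem{rubboli} R.~Rubboli, E.~Haapasalo, M.~Tomamichel. A complete characterisation of conditional entropies. arXiv:2601.23213 (2026).

\end{thebibliography}

\end{document}
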